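# Maximum Principle, Spurious Optima and Traps of the EM Algorithm for Mixed Linear Regression with Many Components

Claude

*Autonomous unpublished manuscript*

## Abstract

This work studies the Expectation-Maximization (EM) algorithm for Mixed Linear Regression (MLR) with Gaussian covariates, unknown mixing weights and any number $k$ of components. Global guarantees are known for two symmetric components, while those for $k\ge3$ are local.

We prove that with a single covariate, *every* mixture of $k\ge3$ regressions has a spurious local maximum of the population likelihood at all sufficiently high signal-to-noise ratios (SNR), and that EM is trapped from an open set of initial values. Univariate Gaussian mixtures with free weights, in contrast, were recently shown to have no such maxima.

In the noiseless setting, the loss satisfies an elliptic equation that generalizes the cycloid of the two-component theory. Its maximum principle shows that in dimension $d\ge2$, every local minimum is global for any number of collinear components. Neither hypothesis can be dropped. Three noiseless components in the plane can trap EM, and so can three collinear components in any dimension under arbitrarily small noise. Noiseless traps also occur with equal weights and any prescribed over-parameterization, and they persist at the finite-sample level.

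## I. Introduction

Mixed linear regression describes responses produced by one of several linear laws, with the label unobserved. We consider the model
$$y=\langle x,\theta^*_z\rangle+\sigma\varepsilon,\qquad x\sim\mathcal N(0,I_d),\quad \varepsilon\sim\mathcal N(0,1),\quad \mathbb P[z=i]=\pi_i^*>0, \tag{1}$$
where $x,\varepsilon,z$ are independent. The $k$ vectors $\theta_i^*$ are distinct. They and the weights are unknown, and the noise level $\sigma$ is known.

### A. Motivation

**Beyond two components.** For the components $\pm\theta^*$ with unknown weights and no noise, Luo and Hashemi [1], [2] showed that the EM iterates travel along a cycloid to the truth. In practice EM is run with more components and no symmetry constraint. We ask whether the population objective then remains free of bad local optima.

**The noiseless limit.** Noiseless analyses are commonly used as a guide to high SNR. We ask whether this is justified for global questions.

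### B. Problem Setup and EM Updates

We fit $m\ge k$ vectors $\Theta=(\theta_j)$ with weights $\boldsymbol\pi=(\pi_j)$. With $r_j=y-\langle x,\theta_j\rangle$, the negative population log-likelihood is, up to a constant,
$$f(\Theta,\boldsymbol\pi)=-\mathbb E\ln\sum_j\pi_j e^{-r_j^2/2\sigma^2}.$$
EM starts from positive weights, computes posteriors $w_j\propto\pi_je^{-r_j^2/2\sigma^2}$, and sets
$$\theta_j^+=\mathbb E[w_jxx^\top]^{-1}\mathbb E[w_jyx],\qquad \pi_j^+=\mathbb E[w_j]. \tag{2}$$
As $\sigma\to0$, the function $2\sigma^2f$ tends to the noiseless loss
$$\Phi(\Theta)=\sum_i\pi_i^*\,\mathbb E\min_j\langle x,\theta_j-\theta_i^*\rangle^2 .$$
Noiseless EM, also called alternating minimization, assigns each observation to a component of smallest residual and refits by least squares. Finite-sample EM replaces expectations by averages over $n$ samples.

A local minimum is *spurious* if it is not global. EM is *trapped* if, from a nonempty open set of initial values, all iterates stay in a compact set that contains no global minimizer.

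### C. Related Works

For two symmetric components, local convergence was proved in [3], [4], and global convergence with known equal weights in [5]. The papers [1], [2] allow unknown weights. For general $k$, convergence from a good initialization was proved without noise in [6] and at high SNR in [7].

MLR is NP-hard for worst-case covariates [8], but Gaussian MLR can be learned in polynomial time by other methods [9], so hardness does not predict the behavior of EM here. The global result of [10] requires covariates drawn from well-separated clusters. We know of no earlier spurious local optimum of $f$ for model (1) with free weights, and of no earlier class of mixtures with $k\ge3$ for which $\Phi$ was shown to have none.

For Gaussian mixtures with fixed weights, Jin et al. [11] constructed spurious maxima from an isolated component and a distant pair. Xu, Hsu and Maleki [12] showed that freeing the weights can remove such maxima. Balanov and Bendory [13] then proved that, for every univariate Gaussian mixture with known common variance, free weights and $m\ge k$, every local maximum is global. Their paper is the closest to ours. We use the configuration of [11], [13] and reach the opposite conclusion to [13] for regression.

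Our proofs use Lindsay's gradient function [14] and component splitting [15]. Infinite Fisher information for a mixing weight is a known phenomenon in testing [16]. Equation (3) below is Weinstein's equation [17]. Critical points outside the span of the true parameters were studied for ReLU networks in [18].

### D. Main Contributions

- **Noiseless global optimality (Theorem 1).** Every spurious local minimum of $\Phi$ lies in the affine hull of the true vectors. For collinear mixtures in dimension $d\ge2$ there is none.
- **Noiseless traps (Theorem 2).** EM can be trapped by three components in the plane, and by six equally weighted components in every dimension $d\ge2$.
- **Traps at high SNR (Theorem 3).** With one covariate, every mixture with $k\ge3$ traps EM at high SNR. In higher dimensions, arbitrarily small noise destroys the conclusion of Theorem 1(b).
- **Finite samples (Theorem 4).** The noiseless traps survive perturbation, noise and sampling.

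### E. Notations and Organization

We write $\phi$ for the standard normal density, $e_j$ for the coordinate vectors, and $\mathbb E_i$ for expectation given $z=i$. Constants $c,C>0$ may change from line to line. Weights range over the closed simplex, and boundaries are taken relative to the parameter space.

Sections II–V state the results, and Appendices A–D prove them in the same order.

## II. Structural Properties in the Noiseless Setting

We first show that the loss obeys a differential equation when the fitted vectors are sheared together. Translate all vectors so that the affine hull $\mathcal A$ of the true vectors contains the origin.

**Proposition 1 (Elliptic Equation for the Loss).** *Let $e\perp\mathcal A$ be a unit vector and write $\theta_j=\theta_j'+b_je$ with $\theta_j'\perp e$. For $h\in e^\perp$ and $s\ge0$, let $U(h,s)$ be the loss $\Phi$ of the vectors $\theta_j'+b_j(h+se)$. On $\{s>0\}$, the function $U$ is real analytic and*
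$$\Delta_hU+\partial_s^2U-\frac ds\,\partial_sU=0. \tag{3}$$

**Remark.** Let $\sin\varphi$ be the cosine of the angle between $p$ and $q$. We use throughout the Gaussian identity behind [1]:
$$\kappa(p,q):=\mathbb E|\langle x,p\rangle\langle x,q\rangle|=\tfrac2\pi\|p\|\|q\|(\varphi\sin\varphi+\cos\varphi). \tag{4}$$
For $d=2$, truth $\pm e_1$ and fit $\pm(h,s)$, we get $U=1+h^2+s^2-2\kappa(e_1,(h,s))$. The gradient of $\kappa(e_1,\cdot)$ is the symmetric EM update, whose range is the cycloid. Equation (3) is the part of this structure that survives for general $k$.

**Theorem 1 (Global Optimality for Collinear Mixtures).**

*(a) If $\Theta$ is a local minimum of $\Phi$ and $\Phi(\Theta)>0$, then every $\theta_j$ lies in $\mathcal A$.*

*(b) Let $d\ge2$ and let the true vectors lie on a line. For any $k$, any weights and any $m\ge k$, every local minimum has $\Phi=0$, and hence contains every true vector.*

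**Remark.** Part (b) includes all two-component mixtures, symmetric or not. Since EM never increases $\Phi$, no suboptimal fixed point attracts a neighborhood of itself. This is a statement about the landscape; we do not claim convergence from almost every initial value.

## III. Traps in the Noiseless Setting

A *well* of $f$ or $\Phi$ is a compact set $\mathcal K$ whose minimum value is smaller than the minimum over $\partial\mathcal K$. The difference is its *depth*. A well is *spurious* if it contains no global minimizer.

**Lemma 1 (Wells Trap EM).** *A spurious well contains a spurious local minimum, with positive weights in the case of $f$. EM never leaves the well if it starts there below the boundary minimum.*

Our wells are built from the attraction that a poorly fitted true vector exerts on distant fitted vectors.

**Lemma 2 (Long-Range Attraction).** *Uniformly for bounded $v$ and for $a$ in a compact set avoiding $0$, as $\tau\downarrow0$,*
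$$\mathbb E\big(\tau^2\langle x,v\rangle^2-\langle x,a\rangle^2\big)_+=\tau^3K_v(a)+O(\tau^4),\qquad K_v(a)=\frac8{3\pi}\frac{(\|v\|^2\|a\|^2-\langle v,a\rangle^2)^{3/2}}{\|a\|^4}.$$

**Theorem 2 (Noiseless Traps).** *The loss $\Phi$ has a spurious well, and noiseless EM is trapped,*

*(a) for some mixture with $d=2$ and $k=m=3$;*

*(b) for each $d\ge2$ and $m\ge6$, for some mixture of six equally weighted components.*

**Remark.** By Theorem 1, three components and a two-dimensional hull are the least possible when $d\ge2$. In (a), two fitted vectors press against each other and cannot pass. Their stability comes from (4) and the inequality $8<\pi^2$. In (b), all spare components gather at a point far from every true vector.

## IV. Traps in the High SNR Regime

**Theorem 3 (Spurious Likelihood Maxima).** *Let $m=k$ and fix any positive true weights. Assume one of the following.*

*(a) $d=1$, $k\ge3$, and the true slopes are arbitrary distinct numbers.*

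*(b) $d\ge2$, $k=3$, and the true vectors are collinear, with the smaller of the two consecutive gaps at most $\rho_0$ times the larger. Here $\rho_0>0$ depends only on the weights.*

*Then for all sufficiently small $\sigma>0$, the function $f$ has a spurious local minimum with positive weights, and population EM is trapped. The Kullback–Leibler divergence from the truth to this fit is of order $\sigma^{-2}$.*

**Remark.** One fitted component covers the closest true pair, and two others share a neighboring true component. In a Gaussian mixture, one of these two gives up its weight and migrates to the pair [13].

In regression this route is closed. The pair acts only through observations whose covariate along the line is $O(\sigma)$, so the gain it offers varies slowly with position. The cost of moving varies quickly, because the $\chi^2$-divergence between two regressions is infinite once their distance reaches $\sigma/\sqrt2$.

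The mixtures in (b) satisfy Theorem 1(b). They have no spurious minimum at $\sigma=0$ and have one at every small $\sigma>0$.

## V. Finite-Sample Level Analysis

**Theorem 4 (Persistence of Traps).** *Let $\mathcal K$ be a spurious well of $\Phi$. There are a nonempty open set $\mathcal U$ of initial values and constants $c,C>0$ with the following property. Perturb the true vectors and weights by at most $c$, and let $0\le\sigma\le c$ and $n\ge C(d+\ln\frac1\delta)$. With probability at least $1-\delta$, finite-sample EM started anywhere in $\mathcal U$ keeps $\Theta$ in $\mathcal K$ forever. The same holds for population EM.*

**Remark.** The same samples are used in every iteration. The constants depend only on $m$, the depth, and a bound on the vectors involved. For $d\ge6$, the vectors in Theorem 2(b) may therefore be taken linearly independent.

## VI. Conclusion

Without noise and for $d\ge2$, the benign landscape of two-component regression extends to every collinear mixture, and it can fail for three components in a plane. With noise it fails already on a line, for every mixture of three or more regressions on one covariate at high SNR.

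We have not estimated how often a random initialization falls into these traps. We also leave open the landscape of two asymmetric components at finite SNR.

## Appendix A. Structural Properties in the Noiseless Setting

### Proof of Proposition 1

Write $x=x'+x_de$ and put
$$\ell(x',u)=\sum_i\pi_i^*\min_j\big(\langle x',\theta_j'-\theta_i^*\rangle+b_ju\big)^2 .$$
Then
$$U(h,s)=\mathbb E_{x'}\int\ell(x',u)\,\frac1s\,\phi\Big(\frac{u-\langle h,x'\rangle}s\Big)du.$$
The Gaussian density stays dominated under small complex perturbations of $(h,s)$, so $U$ is analytic.

Let $g(x)=\ell(x',\langle h,x'\rangle+sx_d)$. Differentiating the density gives
$$s\,\partial_sU=\mathbb E[g(x_d^2-1)],\quad s^2\partial_s^2U=\mathbb E[g(x_d^4-5x_d^2+2)],\quad s^2\Delta_hU=\mathbb E[g\|x'\|^2(x_d^2-1)].$$
The last two expressions add up to $\mathbb E[g(\|x\|^2x_d^2-\|x\|^2-4x_d^2+2)]$.

In polar coordinates, $\mathbb E[\|x\|^2F]=(d+q)\mathbb E[F]$ whenever $F$ is homogeneous of degree $q$. Apply this to $gx_d^2$ and $g$, which have degrees $4$ and $2$. The sum becomes $d\,\mathbb E[g(x_d^2-1)]=d\,s\,\partial_sU$. ∎

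### Proof of Theorem 1

**(a)** Suppose some $\theta_j\notin\mathcal A$, and choose $e$ so that $b_j\ne0$. Then $U$ has a local minimum at $(0,1)$.

Hopf's strong maximum principle [19, Thm. 3.5] states that a solution of a uniformly elliptic equation with bounded coefficients and no zeroth-order term is constant on any domain where it attains an interior minimum. So $U$ is constant near $(0,1)$. By analyticity and continuity, $U\equiv\Phi(\Theta)$ on $\{s\ge0\}$.

As $s\to\infty$, $U$ tends to the loss $\Phi_0$ of the components with $b_l=0$, or to $\infty$ if there are none. Hence such components exist and $\Phi_0=\Phi(\Theta)>0$. Some true vector $\theta_i^*$ is therefore not among them.

Take $s=0$ and $h=(\theta_i^*-\theta_j')/b_j$. This keeps those components and moves component $j$ onto $\theta_i^*$. Thus $U(h,0)<\Phi_0$, a contradiction.

**(b)** Let $\Theta$ be a local minimum with $\Phi(\Theta)>0$. By (a) we may write $\theta_i^*=\zeta_ie_1$ and $\theta_j=c_je_1$, so that $\Phi=\sum_i\pi_i^*\min_j(c_j-\zeta_i)^2$.

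Assign each $\zeta_i$ to one nearest $c_j$. Along the line, the cost of this assignment majorizes $\Phi$ and equals it at $\Theta$. Each used $c_j$ is therefore the weighted mean of the points assigned to it. The assignment is not injective, since that would give $\Phi=0$. As $m\ge k$, some component $j$ is unused.

Replace $\theta_j$ by $\theta_j+te_2$ with $t\ne0$. No minimal residual increases. Choose $i$ with $\min_l|c_l-\zeta_i|>0$. The hyperplane $(c_j-\zeta_i)x_1+tx_2=0$ contains points with $x_1\neq0$, and near those points the minimal residual for label $i$ strictly decreases. So $\Phi$ decreases for arbitrarily small $t$, a contradiction. ∎

## Appendix B. Traps in the Noiseless Setting

### Proof of Lemma 1

A minimizer over $\mathcal K$ is interior, so it is a local minimum. If it had a zero weight, the corresponding vector could be moved to $\partial\mathcal K$ without changing $f$, which is impossible.

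An EM step minimizes a convex function that majorizes the objective and equals it at the current point. Along the segment joining consecutive iterates, the objective is therefore at most its current value. This segment cannot meet $\partial\mathcal K$. ∎

### Proof of Lemma 2

The integrand is the negative part of $\langle x,p\rangle\langle x,q\rangle$ with $p,q=a\pm\tau v$. By (4), its mean is $\frac1\pi\|p\|\|q\|(\sin\chi-\chi\cos\chi)$, where $\chi$ is the angle between $p$ and $q$. The claim follows from
$$\|p\|\|q\|=\|a\|^2+O(\tau^2),\qquad \|p\|\|q\|\sin\chi=2\tau\sqrt{\|v\|^2\|a\|^2-\langle v,a\rangle^2},$$
and $\sin\chi-\chi\cos\chi=\chi^3/3+O(\chi^5)$. ∎

Both parts of Theorem 2 use the following identity, for a true vector $\theta^*$ and a nearby fitted vector $\theta_0$:
$$\min_j\langle x,\theta_j-\theta^*\rangle^2=\langle x,\theta_0-\theta^*\rangle^2-\max_{j\ne0}S_j,\qquad S_j=\big(\langle x,\theta_0-\theta^*\rangle^2-\langle x,\theta_j-\theta^*\rangle^2\big)_+ . \tag{5}$$

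### Proof of Theorem 2(a)

**Step 1: a limit problem.** For $\beta\ge0$ and $z_1,z_2\in\mathbb R^2$, define
$$H(z_1,z_2)=\mathbb E\min_j\langle x,z_j\rangle^2-\langle(-\beta,1),z_1+z_2\rangle .$$
Writing $z_1=p+q$ and $z_2=p-q$, we have
$$H=\|p\|^2+\|q\|^2-2\kappa(p,q)+2\beta p_1-2p_2 .$$
This is smooth where $p,q$ are linearly independent. On $\{q_2=0,\ q_1>0,\ p_2>0\}$, identity (4) gives
$$\kappa=\tfrac2\pi q_1\Big(p_2+p_1\arctan\frac{p_1}{p_2}\Big),\qquad \partial_{q_2}H=-\tfrac4\pi\,p_2\arctan\frac{p_1}{p_2}.$$

For $\beta=0$, the restriction of $H$ to $\{q_2=0\}$ has the critical point
$$p_1=0,\qquad p_2=(1-4/\pi^2)^{-1},\qquad q_1=2p_2/\pi .$$
Its Hessian is block diagonal, with entry $2(1-8/\pi^2)$ for $p_1$ and block $2\begin{pmatrix}1&-2/\pi\\-2/\pi&1\end{pmatrix}$ for $(p_2,q_1)$. It is positive definite.

Fix a small $\beta>0$. By the implicit function theorem, the restriction has a nondegenerate local minimum $z^\circ$ with $p_1=-\beta/(1-8/\pi^2)+o(\beta)<0$. There $\partial_{q_2}H>0$, so $z^\circ$ is a strict local minimum of $H$ on the half-space $\{q_2\ge0\}$. Choose a closed ball $\mathcal N$ about $z^\circ$, and an interior point $z'$ with $q_2>0$, such that
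$$H(z')<\min_{\partial\mathcal N\cap\{q_2\ge0\}}H. \tag{6}$$

**Step 2: the mixture.** Let $\gamma=\arctan3\beta$ and $v=(\cos\gamma,-\sin\gamma)$. In polar coordinates, $K_v=\frac8{3\pi}|\sin(\psi+\gamma)|^3/r$. Hence
$$\nabla K_v(e_1)=\mu(-\beta,1),\qquad \mu=K_v(e_1)/\beta>0 .$$
Take the true vectors $\tau v,-\tau v,e_1$ with weights $\frac12,\frac12,\mu\tau^{5/2}$. Normalizing the weights only rescales $\Phi$.

Write the fit as $\theta_0=\tau z_0$ and $\theta_j=e_1+\sqrt\tau z_j$ for $j=1,2$. Define
$$\mathcal K=\{\|z_0\|\le\tfrac12,\ (z_1,z_2)\in\mathcal N,\ \arg\theta_1\ge\arg\theta_2\},\qquad \widetilde\Phi=\frac{\Phi-\tau^2+2\tau^3K_v(e_1)}{\mu\tau^{7/2}}.$$

**Step 3: expansion.** As $\tau\to0$, the third true vector contributes $\mu\tau^{7/2}(\mathbb E\min_{j=1,2}\langle x,z_j\rangle^2+o(1))$ to $\Phi$, uniformly on $\mathcal K$. By (5), the pair contributes $\tau^2(1+\|z_0\|^2)$ minus the average of $\mathbb E\max(S_1,S_2)$ over its two members. Lemma 2 gives
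$$\mathbb ES_j=\tau^3\big[K_v(e_1)+\sqrt\tau\,\mu\langle(-\beta,1),z_j\rangle+O(\|z_0\|+\tau)\big].$$
Using $\max(S_1,S_2)\le S_1+S_2$ and $C\tau^3\|z_0\|\le\frac12\tau^2\|z_0\|^2+O(\tau^4)$, we obtain
$$\widetilde\Phi\ge H(z_1,z_2)+\frac{\|z_0\|^2}{2\mu\tau^{3/2}}-o(1). \tag{7}$$

At $z_0=0$ and $(z_1,z_2)=z'$, the functions $S_1,S_2$ are supported in double sectors of width $O(\tau)$ whose axes differ by an angle of order $\sqrt\tau$. Their supports are disjoint, so $\widetilde\Phi\to H(z')$ at this point of $\mathcal K$.

**Step 4: the boundary.** It has three parts.

- Where $\|z_0\|=\frac12$, (7) gives $\widetilde\Phi\to\infty$.
- Where $(z_1,z_2)\in\partial\mathcal N$, the angular constraint gives $q_2\ge-O(\sqrt\tau)$. By (6) and (7), the minimum of $\widetilde\Phi$ there has lower limit greater than $H(z')$.
- Where $\arg\theta_1=\arg\theta_2$, we have $\theta_2-\theta^*=(1+O(\sqrt\tau))(\theta_1-\theta^*)+O(\tau^{3/2})$ for $\theta^*=\pm\tau v$. So $S_1,S_2$ vanish outside one double sector of width $O(\tau)$, and differ inside it by $O(\tau^{5/2})\|x\|^2$. Thus $\mathbb E\max(S_1,S_2)=\mathbb ES_1+O(\tau^{7/2})$, and $\widetilde\Phi\ge K_v(e_1)/(\mu\sqrt\tau)-O(1)\to\infty$.

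Hence $\mathcal K$ is a well for small $\tau$. It is spurious because only one fitted vector is near the pair. ∎

### Proof of Theorem 2(b)

Let $u_1,u_2,u_3$ be coplanar unit vectors at mutual angles $120^\circ$, and let $v_i\perp u_i$ be unit vectors in the same plane. Take the true vectors $u_i\pm\tau v_i$. Near $a=0$,
$$\tfrac{3\pi}8K_{v_i}(a-u_i)=1+\langle a,u_i\rangle+\tfrac32\langle a,u_i\rangle^2-\tfrac32\langle a,v_i\rangle^2-\tfrac12\|a\|^2+O(\|a\|^3).$$
Since $\sum_iu_i=0$ and $\sum_iu_iu_i^\top=\sum_iv_iv_i^\top$,
$$V(a):=\sum_iK_{v_i}(a-u_i)=\tfrac8\pi\big(1-\tfrac12\|a\|^2\big)+O(\|a\|^3).$$
Fix a small $r$ such that $0$ is the only maximizer of $V$ on $\{\|a\|\le r\}$.

Let $\mathcal K$ consist of the fits with $\theta_i=u_i+\tau z_i$ and $\|z_i\|\le\frac12$ for $i\le3$, and $\|\theta_j\|\le r$ for $j>3$. Put $A=\sum_{i\ne l}K_{v_i}(u_l-u_i)$. As in (7), identity (5) and Lemma 2 give
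$$\frac{3(\Phi-\tau^2)}{\tau^3}\ge\frac1{2\tau}\sum_{i\le3}\|z_i\|^2-A-\sum_{j>3}V(\theta_j)-O(\tau). \tag{8}$$

Now set $z_i=0$. Fix the remaining $\theta_j$ as close to $0$ as we wish, such that for each $i\le 3$ the vectors $\theta_j-u_i$, $j\ne i$, are pairwise non-parallel. Then $\mathbb E\min(S_j,S_l)=O(\tau^4)$ for $j\ne l$, because both terms are at most $\tau^2\|x\|^2$ and their supports share a set of directions of measure $O(\tau^2)$. So (8) is an equality up to $O(\tau)$ at this point.

On $\partial\mathcal K$, either some $\|z_i\|=\frac12$, or some $V(\theta_j)$ is below $V(0)$ by a fixed amount. Hence $\mathcal K$ is a well for small $\tau$. It is spurious because each pair has only one nearby fitted vector. ∎

## Appendix C. Traps in the High SNR Regime

We prove Theorem 3 by finding the best nearby fit with $k-1$ components and then splitting one of them.

### 1) Normalization

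Translation, orthogonal transformation and rescaling let us assume
$$\sigma=1,\qquad\theta_i^*=\eta\zeta_ie_1\quad(i=0,\dots,k-1),\qquad\eta\to\infty .$$
We arrange that $\zeta_0=0<\zeta_1<\zeta_2$ are consecutive, that $\zeta_2-\zeta_1$ is a smallest gap, and that the weighted mean of $\zeta_1,\zeta_2$ is $1$. In case (b), $|\zeta_i-1|\le\rho_0$ for $i=1,2$.

Merge components $1$ and $2$ into a cluster with center $c_1=1$ and weight $\bar\pi_1=\pi_1^*+\pi_2^*$. Every other component $l$ is its own cluster, with $c_l=\zeta_l$ and $\bar\pi_l=\pi_l^*$. Let $l(i)$ be the cluster of $i$. Since the gap is smallest,
$$|\zeta_i-c_{l(i)}|<|\zeta_i-c_l|\qquad\text{for }l\ne l(i). \tag{9}$$

A *reduced fit* has vectors $\eta c_le_1+b_l$ and weights $\pi_l$, with $\|b_l\|\le2r_0$ and $\|\boldsymbol\pi-\bar{\boldsymbol\pi}\|\le2r_0$. Here $r_0\le\frac14$ is a small constant. Let $w_l$ be its posteriors, and put
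$$\Lambda_a=\frac{\phi(y-\langle x,b_0+a\rangle)}{\phi(y-\langle x,b_0\rangle)} .$$
Set $\xi=\eta x_1$, $x_\perp=(x_2,\dots,x_d)$, $Z=(\xi,y,x_\perp)$ and $\varrho_i=\phi(y-\zeta_i\xi)\prod_{q\ge2}\phi(x_q)$. Then
$$\mathbb E_i[g]=\eta^{-1}\int g\,\varrho_i\,\phi(\xi/\eta)\,dZ. \tag{10}$$

**Lemma C.1 (Localization).** *For small $r_0$, large $\eta$, every reduced fit and every $l\ne l(i)$,*
$$\varrho_iw_l(1+|\Lambda_a|^2)\le Ce^{-c\|Z\|^2}\qquad\text{if }a_1\in\mathbb C,\ |a_1|\le r_0\eta,\ \|a_\perp\|\le r_0 .$$
*In case (b) with $\rho_0$ small, also $\varrho_iw_l\Lambda_a\le Ce^{-c\|Z\|^2}$ for all real $a$ with $\|a\|\le1$.*

*Proof.* For $t\in[0,1]$, the posterior $w_l$ is at most a constant times the $t$-th power of the density ratio of components $l$ and $l(i)$. With zero offsets, this gives $\varrho_iw_l\le Ce^{-Q/2}$, where
$$Q=(y-\zeta_i\xi)^2+\|x_\perp\|^2+t\big[(y-c_l\xi)^2-(y-c_{l(i)}\xi)^2\big].$$
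By (9), the bracket is positive on the null line of the first two terms. So $Q$ is positive definite for a small $t$. The offsets and the factor $|\Lambda_a|^2$ change its coefficients by $O(r_0)$, which proves the first claim.

For the second claim, take $t=\frac14$ if $i=0$ and $t=\frac34$ otherwise. Including $\Lambda_a$, the form is in both cases
$$\tfrac14(y-\xi)^2-\tfrac14y^2+\|x_\perp\|^2+(y-\langle a_\perp,x_\perp\rangle)^2,$$
up to coefficients of size $O(r_0+\rho_0+\eta^{-1})$. The last two terms sum to at least $y^2/2$, so the form is uniformly positive definite. ∎

Derivatives in $a$, in the offsets or in the weights only produce factors bounded by fixed polynomials in $\|Z\|$. The lemma therefore justifies the differentiations and limits below.

### 2) The best reduced fit

Write $L=-f$. Because $c_1$ is the weighted mean of the pair, a reduced fit satisfies
$$L=\text{const}+\sum_l\bar\pi_l\big(\ln\pi_l-\tfrac12\|b_l\|^2\big)-\sum_i\pi_i^*\,\mathbb E_i\ln w_{l(i)} .$$
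The first and second derivatives of $\ln w_{l(i)}$ are bounded by $\sum_{l\ne l(i)}w_l$ times a polynomial in $\|Z\|$. By (10) and Lemma C.1, those of the last sum are $O(\eta^{-1})$. Hence $L$ is uniformly strongly concave on the reduced fits.

Let $B$ collect all parameters except $b_0$. There is a unique maximizer $(\hat b_0,\hat B)$, within $O(\eta^{-1})$ of zero offsets and weights $\bar{\boldsymbol\pi}$. By uniqueness and the symmetry $x_\perp\mapsto-x_\perp$, its offsets are parallel to $e_1$. Its value $L_0$ satisfies
$$L(\hat b_0,B)\le L_0-c\|B-\hat B\|^2. \tag{11}$$

### 3) Splitting a component

Fix $b_0=\hat b_0$. Replace component $0$ by two components at $\hat b_0+a$ and $\hat b_0+a'$, with weights $\omega\pi_0$ and $(1-\omega)\pi_0$. For $r\le1$, define a compact set of $k$-component fits:
$$\mathcal K_r=\{\|B-\hat B\|\le r_0,\ \ \|a\|,\|a'\|\le r,\ \ 0\le\omega\le1\}.$$
Splitting multiplies the fitted density by $1+w_0h$, where $h=\omega\Lambda_a+(1-\omega)\Lambda_{a'}-1$. With $\psi(u)=u-\ln(1+u)\ge0$, we obtain
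$$L=L(\hat b_0,B)+\omega D_B(a)+(1-\omega)D_B(a')-R. \tag{12}$$
Here $D_B(a)=\mathbb E[w_0(\Lambda_a-1)]$ is the gain and $R=\mathbb E\,\psi(w_0h)$ is the cost.

Put $N_B=w_0\sum_{i\ne0}\pi_i^*\varrho_i-(1-w_0)\pi_0^*\varrho_0$. Separating the term $\pi_0^*\mathbb E_0[\Lambda_a-1]$ gives
$$D_B(a)=\pi_0^*\big(\mathbb Ee^{-\langle x,a\rangle\langle x,\hat b_0\rangle}-1\big)+\frac1\eta\int N_B(\Lambda_a-1)\,\phi(\xi/\eta)\,dZ . \tag{13}$$
Write $D=D_{\hat B}$. The first term does not depend on $B$, and $\|\nabla_Bw_0\|$ is at most $w_0(1-w_0)$ times a polynomial in $\|Z\|$. So Lemma C.1 gives
$$|D_B(a)-D(a)|\le C\eta^{-1}\|B-\hat B\|\,\|a\|\qquad(\|a\|\le1). \tag{14}$$
We have $D(0)=0$, and $\nabla D(0)=0$ by the optimality of $\hat b_0$. Differentiating (13) in $a_1$ at $0$ and using $x_1=\xi/\eta$ then shows that $\hat b_0=O(\eta^{-2})$.

### 4) The gain

**Lemma C.2 (Limit of the Gain).** *Every sequence $\eta\to\infty$ has a subsequence along which, for some positive numbers $\lambda\to0$, the functions $D/\lambda$ converge in $C^2$ on the unit ball to a function $P$. In case (a), $P$ is a nonzero polynomial. In case (b), $\partial_{a_2}^2P(0)>0$.*

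*Proof.* Write $\phi_\zeta=\phi(y-\zeta\xi)$, $p^*=\sum_i\pi_i^*\phi_{\zeta_i}$, $\bar p=\sum_l\bar\pi_l\phi_{c_l}$ and $\bar w_0=\pi_0^*\phi_0/\bar p$. Pointwise,
$$N_{\hat B}\to\bar w_0(p^*-\bar p)\prod_{q\ge2}\phi(x_q),\qquad p^*-\bar p=\pi_1^*\phi_{\zeta_1}+\pi_2^*\phi_{\zeta_2}-\bar\pi_1\phi_1 .$$

**Case (a).** The function $F_\eta(\mu)=\eta D(\eta\mu)$ is holomorphic on $|\mu|<r_0$. The first term of (13) equals $\pi_0^*((1+2a\hat b_0)^{-1/2}-1)$, and contributes $O(\eta^3\hat b_0^2)=O(\eta^{-1})$ to $F_\eta''$. By dominated convergence, $F_\eta''\to\phi(0)\pi_0^*\Psi''$ uniformly on $|\mu|\le r_0/2$, where
$$\Psi(\mu)=\pi_1^*I(\mu,\zeta_1)+\pi_2^*I(\mu,\zeta_2)-\bar\pi_1I(\mu,1),\qquad I(\mu,\zeta)=\iint\frac{\phi_\mu\phi_\zeta}{\bar p}\,d\xi\,dy .$$

We claim that $\Psi$ is not affine near $0$. For real $\mu$, put
$$Q_{\mu,\zeta}(u)=(u-\mu)^2+(u-\zeta)^2-\min_l(u-c_l)^2 .$$
The density $\bar p$ is comparable to $\max_l\phi_{c_l}$. Substituting $y=u\xi$ shows that, on the open set of $\mu$ where $Q_{\mu,\zeta}>0$ everywhere, $I(\mu,\zeta)$ is analytic and comparable to $\int du/Q_{\mu,\zeta}(u)$. At a boundary point of this set, the locally Lipschitz function $Q_{\mu,\zeta}$ has a zero, so $I\to+\infty$ by Fatou's lemma. Moreover:

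- $Q_{0,\zeta_i}(u)\ge(u-\zeta_i)^2$ and $Q_{0,\zeta_i}(\zeta_i)>0$ for $i=1,2$, by (9).
- $Q_{\mu,1}(u)\ge(u-\mu)^2$ and $Q_{\mu,1}(\mu)>0$ for $0\le\mu<\frac12$.
- $Q_{1/2,\zeta_1}(\frac12)=(\zeta_1-\frac12)^2-\frac14<0$.

So $\Psi$ is analytic on some interval $[0,\mu_*)$ with $\mu_*<\frac12$. At $\mu_*$ a positive term diverges while the negative term stays finite. This proves the claim.

Choose $q\ge2$ with $\Psi^{(q)}(0)\ne0$, and write $D(a)=\sum_{j\ge2}d_ja^j$. Cauchy's estimates give $|d_j|\le C(2/r_0)^j\eta^{-j-1}$, while $|d_q|\ge c\eta^{-q-1}$. Set $\lambda=\max_{2\le j\le q}|d_j|$. The terms with $j>q$ are $o(\lambda)$ in $C^2[-1,1]$. Along a subsequence, $D/\lambda$ therefore converges to a nonzero polynomial.

**Case (b).** Take $\lambda=\eta^{-1}$. The first term of (13) is $O(\eta^{-2})$ in $C^2$, and dominated convergence applies to the second. The limit satisfies
$$\partial_{a_2}^2P(0)=\phi(0)\big[\pi_1^*J(\zeta_1)+\pi_2^*J(\zeta_2)-\bar\pi_1J(1)\big],\qquad J(\zeta)=\iint\bar w_0\,(y^2-1)\,\phi_\zeta\,d\xi\,dy .$$
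The function $J$ is smooth near $1$ and depends only on the weights. By Jensen's inequality, it suffices to show $J''(1)>0$ and take $\rho_0$ small.

Put $y_1=y$, $y_2=y-\xi$, $S=y_1^2+y_2^2$ and $T=y_1y_2$. Then
$$\bar w_0\phi_1=e^{-S/4}g(y_1^2-y_2^2)$$
for a positive bounded function $g$. Let $[\,\cdot\,]$ denote integration against this weight. Since $\xi^2=S-2T$ and odd terms vanish,
$$J''(1)=[\xi^2(y_1^2-1)(y_2^2-1)]=[S(T^2-S+1)].$$
The vector field $X=y_2\partial_{y_1}+y_1\partial_{y_2}$ is divergence free and annihilates $y_1^2-y_2^2$. It satisfies $XS=4T$ and $XT=S$. Integration by parts gives $[XF]=[TF]$ for polynomials $F$.

Taking $F=T$ gives $[T^2]=[S]$, and taking $F=ST$ gives $[ST^2]=[S^2]+4[T^2]$. Therefore $J''(1)=5[S]>0$. ∎

### 5) The cost

**Lemma C.3 (Cost of Splitting).** *Fix $r\in(0,1]$ and consider points of $\mathcal K_r$ with $\|a\|=r$. Let $M=\omega+\|a'\|$. Then $R\ge cM^2$ for large $\eta$. If $r=1$, then $R/\omega^2\to\infty$ along every sequence with $\eta\to\infty$ and $0<\omega\to0$.*

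*Proof.* Take any sequence with $\eta\to\infty$ and $M>0$. Pass to a subsequence on which $a,a',\omega,\omega/M$ and $a'/M$ converge. We have $R\ge\pi_0^*\mathbb E_0\psi(w_0h)$, and $w_0\to1$ almost surely under label $0$.

If $M$ has a positive limit, the limiting measure $\omega\delta_a+(1-\omega)\delta_{a'}$ is not $\delta_0$. The limit of $h$ is then not identically zero, and Fatou's lemma gives $\liminf R>0$.

If $M\to0$, then pointwise
$$h/M\to h_\infty=\alpha\big(e^{\langle x,a\rangle y-\langle x,a\rangle^2/2}-1\big)+\langle x,v\rangle y,\qquad\alpha+\|v\|=1,$$
where $\alpha=\lim\omega/M$ and $v=\lim a'/M$. Fatou's lemma gives $\liminf R/M^2\ge\frac12\pi_0^*\mathbb E_0h_\infty^2>0$. This proves the first claim.

The second claim follows from the first if $\omega/M\to0$. Otherwise we may assume $M\to0$ and $\alpha>0$. The exponential has second moment $\mathbb Ee^{\langle x,a\rangle^2}=\infty$ when $\|a\|=1$, and the other terms are square integrable. So $\mathbb E_0h_\infty^2=\infty$. ∎

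### 6) Proof of Theorem 3

It suffices to prove the theorem along a subsequence of any given sequence $\eta\to\infty$. Take the subsequence of Lemma C.2.

Where $\|B-\hat B\|=r_0$, equations (11), (12) and (14) give $L\le L_0-c$.

Where $\|a\|=r$, the same equations and $|D(a')|\le C\lambda\|a'\|^2$ give
$$L-L_0\le-c\|B-\hat B\|^2+\omega D(a)+C\lambda M^2+C\eta^{-1}\|B-\hat B\|M-R\le\omega D(a)-\tfrac12R \tag{15}$$
for large $\eta$, by Lemma C.3. The face $\|a'\|=r$ is symmetric.

**Case 1: $P(a^\circ)>0$ for some $\|a^\circ\|\le r_0$.** This always holds in (b).

Take $B=\hat B$, $a=a^\circ$, $a'=0$ and $\omega\le\frac12$. The quantity $\mathbb E[w_0^2(\Lambda_{a^\circ}-1)^2]$ is bounded: for labels $i\neq0$ by Lemma C.1, and for label $0$ because $r_0\le\frac14$. Since $\psi(u)\le u^2$ for $u\ge-\frac12$,
$$L-L_0\ge\tfrac12\omega\lambda P(a^\circ)-C\omega^2 .$$
Choosing $\omega$ to be a small multiple of $\lambda$ gives $\max_{\mathcal K_1}L\ge L_0+c\lambda^2$.

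On the face $\|a\|=1$, (15) gives $L-L_0\le C\lambda\omega-R/2$. This can be positive only if $0<\omega=O(\lambda)$. In that case $R/\omega^2\to\infty$, and
$$L-L_0\le\frac{C^2\lambda^2\omega^2}{2R}=o(\lambda^2).$$
So $\mathcal K_1$ is a well of $f$.

**Case 2: $P\le0$ on the ball of radius $r_0$.** Then we are in (a), and $P$ is a nonzero polynomial with $P(0)=0$. Choose $r\le r_0$ such that $P(a)<0$ and $aP'(a)<0$ for $0<|a|\le r$.

The maximum of $L$ over $\mathcal K_r$ is at least $L_0$. Its maximizers are of two types.

1. Both split components have positive weight. By (15), the point is interior. It is a local maximum of $L$ and an EM fixed point.
2. One split component, say the one at $a$, has zero weight. The other components then form the best reduced fit, so $B=\hat B$ and $a'=0$.

A maximizer of the first type always exists, since one of the second type can be replaced by $a=a'=0$, $\omega=\frac12$.

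After cancelling $\pi_j$ in (2), the EM map extends continuously to all of $\mathcal K_r$. To see this, form the reduced fit that keeps only the heavier split component. The ratio of either split density to the fitted density is at most $Cw_0\Lambda_{\tilde a}$ for that reduced fit, with $|\tilde a|\le2r$. This is dominated by Lemma C.1 under labels $i\ne0$, and by $Ce^{Cr_0(x^2+y^2)}$ under label $0$, which suffices for small $r_0$.

At a maximizer of the second type, EM moves only the weightless component:
$$a^+=a+\frac{D'(a)}{\mathbb E[w_0\Lambda_ax^2]} .$$
The denominator is bounded below, by Fatou's lemma under label $0$. The numerator is $O(\lambda)$ and has sign opposite to $a$ when $r/2\le|a|\le r$. Hence $|a^+|<r$.

Thus EM maps every maximizer into the interior of $\mathcal K_r$. By compactness and continuity, for some $t>0$ it maps the set $\{L\ge\max_{\mathcal K_r}L-t\}\cap\mathcal K_r$ into $\mathcal K_r$. Since EM does not decrease $L$, this set is invariant. It contains a neighborhood of each maximizer of the first type.

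**The fits are spurious.** By (9), uniformly on $\mathcal K_1$,
$$f=\frac{\eta^2}2\Big(\frac{\pi_1^*\pi_2^*}{\pi_1^*+\pi_2^*}(\zeta_2-\zeta_1)^2+o(1)\Big),$$
whereas $f=O(1)$ at the truth. So $\mathcal K_1$ contains no global minimizer, and the divergence is of order $\eta^2$, that is, of order $\sigma^{-2}$. Lemma 1 in Case 1 and the invariant set in Case 2 complete the proof. ∎

## Appendix D. Finite-Sample Level Analysis

### Proof of Theorem 4

Let $\Phi_{\min}=\min_{\mathcal K}\Phi$, and let the depth be $4\gamma$. Let $\Phi_n$ be the sample average of $\min_jr_j^2$ under the perturbed model. For small $c$, the Cauchy–Schwarz inequality gives $\sup_{\mathcal K}|\mathbb E\Phi_n-\Phi|\le\gamma/2$.

With probability at least $1-\delta/2$, the sample second-moment matrix of $(x,\varepsilon)$ has norm at most $2$ [20, Thm. 4.6.1]. On that event, $\Phi_n$ and $\mathbb E\Phi_n$ are Lipschitz on $\mathcal K$ with constants independent of $d$.

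The variables $\min_jr_j^2$ have uniformly bounded sub-exponential norm. By Bernstein's inequality [20, Cor. 2.8.3], a deviation of $\gamma/4$ at a given point has probability at most $2e^{-c'n}$. A union bound over a sufficiently fine net of size $e^{C'd}$ gives
$$\sup_{\mathcal K}|\Phi_n-\Phi|\le\gamma$$
with probability at least $1-\delta$.

For $\sigma>0$, the empirical objective $f_n$ satisfies
$$\Phi_n\le2\sigma^2f_n\le\Phi_n+2\sigma^2\ln\frac1{\min_j\pi_j}.$$
Let $\mathcal U$ be the set where $\Theta\in\mathcal K$, $\Phi(\Theta)<\Phi_{\min}+\gamma$ and $\min_j\pi_j>\frac1{2m}$. It is open and nonempty. Take $c$ so small that $2c^2\ln(2m)\le\gamma$.

Then $2\sigma^2f_n<\Phi_{\min}+3\gamma$ on $\mathcal U$. For $\Theta\in\partial\mathcal K$ and any weights, $2\sigma^2f_n\ge\Phi_{\min}+3\gamma$. The segment argument of Lemma 1 shows that EM never leaves $\mathcal K$.

For $\sigma=0$, apply the same argument to $\Phi_n$. For population EM, replace $\Phi_n$ by its mean. ∎
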